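# EXACT PIVOTS AND OPTIMAL COVERAGE ERROR WITH CENSORED DATA IN FIXED DESIGN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence sets for the conditional distribution function when continuous lifetimes at fixed design points are independently right censored. Up to a stopping time, the compensator of a weighted Nelson-Aalen estimator can be completed by resampling to a variable whose law is known exactly. This leads to randomized intervals which agree to first order with the normal ones, but whose coverage error consists only of smoothing bias and an exponentially small term. We assume a regular design, and failure and at-risk probabilities bounded away from zero. The censoring distributions need no smoothness. If the cumulative hazard is Hölder of order $\beta$ in the covariate and the bandwidth is $h\asymp n^{-a}$ with $1/(2\beta+1)<a<1/2$, the error is of order $(nh^{2\beta+1})^{1/2}$ for one-sided and $nh^{2\beta+1}$ for two-sided intervals. Both orders are optimal among procedures with local power on the scale $(nh)^{-1/2}$. Without covariates, the coverage is at least nominal for every $n$ and exceeds it by at most $\exp(-n^{1-o(1)})$.

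*Key words and phrases*: Confidence band, coverage error, exact pivot, fixed design, minimax lower bound, nonparametric regression, resampling, right censoring.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be lifetimes attached to nonrandom covariate values $0\le x_1\le\dots\le x_n\le 1$. The lifetime at covariate value $z$ has a continuous distribution function $F_z$ and cumulative hazard $\Lambda_z=-\log(1-F_z)$. Each $Y_i$ is right censored by a variable $C_i$ with an arbitrary distribution function $G_{x_i}$. All $2n$ variables are independent, and the data are

$$T_i=\min(Y_i,C_i),\qquad \delta_i=I(Y_i\le C_i).$$

We fix $x\in(0,1)$, $t>0$ and $\alpha\in(0,1)$, and look for confidence sets of level $1-\alpha$ for $F_x(t)$, or equivalently for $\theta=\Lambda_x(t)$. Throughout, $\Lambda_z(t)$ is bounded and measurable in $z$.

Van Keilegom and Veraverbeke (1997a) proposed to replace the normal approximation for the estimator of Beran (1981) by a bootstrap. They proved its consistency at the bandwidth $h=Cn^{-1/5}$. Their theorem is a first order result, as are those on bands in Van Keilegom and Veraverbeke (1997b) and Li and Datta (2001). It leaves open how accurate resampling, or any other method, can be in this model.

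Related work suggests that powers of the local sample size $nh$ limit the accuracy. For uncensored regression, coverage expansions are given by Hall (1992), Neumann (1995) and Calonico *et al.* (2018, 2022). With a bias of order $h^\beta$, the error of a two-sided Wald interval has terms of orders

$$(nh)^{-1},\qquad h^\beta,\qquad nh^{2\beta+1}, \tag{1.1}$$

and the optimality theory of Calonico *et al.* (2022) is within a class of Wald intervals. For the Kaplan-Meier estimator without covariates, Lai and Wang (1993) and Chen and Lo (1996) studied second order accuracy of the bootstrap. Iterating the bootstrap removes further terms one at a time, provided Edgeworth expansions are valid (Hall and Martin (1988)). Exponential inequalities such as those of Dabrowska (1989) and Chen (2019) do not give coverage close to the nominal level.

We show that the first two terms in (1.1) can be removed altogether, even under censoring which is neither continuous in time nor smooth in the covariate. We assume a regular design, and failure and at-risk probabilities at time $t$ bounded away from zero. The third term cannot be removed without giving up local power. At $h=Cn^{-1/5}$, for every order of smoothness $\beta>2$, the optimal errors are

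$$n^{-(\beta-2)/5}\ \text{ (one-sided)},\qquad n^{-2(\beta-2)/5}\ \text{ (two-sided)}.$$

The intervals are randomized and set aside a small pilot sample. Neither feature affects their endpoints to first order. As far as we know, this accuracy is new even for a single randomly censored sample.

Section 2 contains the exact distributional identity on which everything rests. In Section 3 we construct the intervals and a simultaneous band, and show that they are valid for every $n$ once a known bias bound is added. Section 4 treats coverage error and length, and Section 5 gives the lower bound. Three lemmas on sums of independent variables are collected in the Appendix.

## 2. Weighted Nelson-Aalen estimators and an exact pivot

Put $N_i(s)=I(T_i\le s,\delta_i=1)$ and $R_i(s)=I(T_i\ge s)$. The processes $M_i(s)=N_i(s)-\int_0^sR_i\,d\Lambda_{x_i}$ are martingales for the completed filtration of the observations (Andersen *et al.* (1993), Chapter III). Since the $F_{x_i}$ are continuous, almost surely no two deaths coincide.

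Let $w_1,\dots,w_n$ be predictable processes with $w_i=w_iR_i$ and $|w_i|\le W$, where $W>0$ is a constant. The weights may have either sign. Define

$$\hat A(s)=\sum_i\int_0^s w_i\,dN_i,\qquad A(s)=\sum_i\int_0^s w_i\,d\Lambda_{x_i},\qquad \hat\sigma^2=\sum_i\int_0^t w_i^2\,dN_i .$$

In Section 3 the weights will be chosen so that $A$ is close to $\Lambda_x$.

The *marks* at time $s$ are the nonzero numbers $w_i(T_i)$ with $N_i(s)=1$. A *stock* is a nonrandom list $v_1,\dots,v_\ell$ of nonzero numbers in $[-W,W]$, called items. It *covers* the marks if, for every $y>0$,

$$\#\{\text{marks}\ge y\}\le\#\{\text{items}\ge y\},\qquad \#\{\text{marks}\le -y\}\le\#\{\text{items}\le -y\}. \tag{2.1}$$

In that case we match the $k$-th largest positive mark with the $k$-th largest positive item, and proceed symmetrically on the negative side. Let $\rho$ be the first time in $[0,t]$ at which (2.1) fails, with $\rho=\infty$ if there is none.

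We add two reserve items $v_{\ell+1}=W$ and $v_{\ell+2}=-W$, which are not counted in (2.1). At time $\rho$ we keep the previous matching and give the new mark to the reserve item of the same sign. For $s\le\min(\rho,t)$, let $a_k(s)$ be the mark matched with item $k$, or $0$ if there is none. Then $0\le a_k(s)/v_k\le1$.

Now draw standard exponential variables $E_k$ and uniform variables $U_k$ on $(0,1)$, independently of each other and of the data. Set

$$D^*(s)=\sum_{k=1}^{\ell+2}v_kE_k\,I\{U_k>a_k(s)/v_k\}.$$

Thus a death with mark $a_k$ deletes its item with probability $a_k/v_k$, and $D^*$ is what remains. Let $Q$ be the law of $\sum_{k=1}^{\ell+2}v_kE_k$. It is known, with mean $\bar v=\sum v_k$ and variance $\sigma^2=\sum v_k^2$. Writing $E^*$ and $\operatorname{Var}^*$ for moments given the data, we have on $\{\rho=\infty\}$

$$E^*D^*(s)=\bar v-\hat A(s),\qquad \operatorname{Var}^*D^*(t)=\sigma^2-\hat\sigma^2. \tag{2.2}$$

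**THEOREM 2.1.** *For every stopping time $\tau\le\min(\rho,t)$, the variable $A(\tau)+D^*(\tau)$ has law $Q$.*

PROOF. For $|u|<1/W$ put

$$X_u(s)=e^{uA(s)}\prod_{i:N_i(s)=1}\{1-uw_i(T_i)\}. \tag{2.3}$$

Since $A$ is continuous and deaths occur one at a time,

$$dX_u(s)=-uX_u(s-)\sum_iw_i(s)\,dM_i(s).$$

The process $X_u$ is bounded on $[0,t]$. Hence it is a martingale and $EX_u(\tau)=1$. Next, with $a_k=a_k(\tau)$,

$$E^*e^{uD^*(\tau)}=\prod_k\left\{\frac{a_k}{v_k}+\frac{1-a_k/v_k}{1-uv_k}\right\}=\prod_k\frac{1-ua_k}{1-uv_k}.$$

Each mark occurs exactly once among the $a_k$. Therefore

$$E\,e^{u\{A(\tau)+D^*(\tau)\}}=EX_u(\tau)\prod_k(1-uv_k)^{-1}=\prod_k(1-uv_k)^{-1},$$

which is the moment generating function of $Q$. ∎

The theorem also gives a reflection inequality. Let $d(s)$ be the smallest median of $D^*(s)$ given the data.

**COROLLARY 2.1.** *For every open interval $\mathcal B$,*

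$$P\{A(s)+d(s)\notin\mathcal B\ \text{ for some } s\le\min(\rho,t)\}\le2\{1-Q(\mathcal B)\}.$$

PROOF. The process $A+d$ is adapted and right continuous. Let $\tau$ be its first exit time from $\mathcal B$, or $\min(\rho,t)$ if there is no exit. If there is an exit, then $A(\tau)+d(\tau)\notin\mathcal B$. In that case $A(\tau)+D^*(\tau)\notin\mathcal B$ with conditional probability at least $1/2$. Now apply Theorem 2.1. ∎

The ingredients above are classical. The process (2.3) is a Doléans-Dade exponential. The decomposition of an exponential variable by random deletion is the one used by Gaver and Lewis (1980), and the corollary follows Lévy's argument with medians. The link between compensators and exponential variables is familiar from random time changes (Aalen and Hoem (1978)). Randomization to reach an exact level is used for the binomial law by Stevens (1950).

Closest to our purpose are the results for progressive Type II censoring, where the numbers at risk at successive deaths are fixed by design. Guilbaud (2001) gave exact intervals in that model. Fay *et al.* (2013) proved that their beta product intervals are valid there, and examined their finite sample coverage under random censoring by simulation. On the logarithmic scale, their reference law is essentially $Q$ with the observed marks as items. The new point in Theorem 2.1 is that the items are fixed in advance and need only dominate the marks. This permits random censoring, unequal hazards and signed weights.

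## 3. The resampling procedure

We need weights for which $A$ is close to $\Lambda_x$, and a stock which covers the marks with little to spare. The construction uses a kernel $K$, a bandwidth $h$ with $[x-h,x+h]\subset[0,1]$, and integers $p\ge0$, $J\ge1$ and $r\ge1$. We write

$$m=nh,\qquad g=2h/J,\qquad K_h(u)=h^{-1}K(u/h).$$

From now on $i$ ranges over the design points in the window $[x-h,x+h]$, except in (C1). The conditions are as follows.

(C1) $\frac12\le n(x_i-x_{i-1})\le2$ for $i=1,\dots,n$, where $x_0=0$, and $x+h\le x_n$.

(C2) $K$ is continuous on $[-1,1]$ and vanishes elsewhere, $\int K=1$, and $\int u^kK(u)\,du=0$ for $1\le k\le p$.

(C3) For a constant $\pi_0>0$, we have $F_x(t)\ge\pi_0$ and $P(T_i\ge t)\ge\pi_0$ for all $i$.

Smoothness enters through the modulus

$$\mu(l)=\sup_{s\le t}\ \sup_{I}\ \min_{\deg P\le p}\ \sup_{z\in I}|\Lambda_z(s)-P(z)|,$$

where $I$ runs over the subintervals of the window of length at most $l$, and $P$ over polynomials. It does not involve the censoring distributions.

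*Step 1: the pilot sample.* Draw independent Bernoulli variables $\xi_i$ with mean $1/(r+1)$, independently of the data. The subjects with $\xi_i=1$ form the pilot sample and the others form the main sample. Let $\mathcal F_0$ be generated by the $\xi_i$ and the pilot data.

*Step 2: the weights.* Divide the window into intervals $I_1,\dots,I_J$ of length $g$. For $z\in I_j$ let $\phi(z)=(1,\zeta,\dots,\zeta^p)'$, where $\zeta\in[0,1]$ is the relative position of $z$ in $I_j$. Put $\phi_i=\phi(x_i)$ and

$$\kappa_j=\int_{I_j}K_h(z-x)\phi(z)\,dz,$$

$$\hat S_j(s)=\frac1{ng}\sum_{x_i\in I_j}(1-\xi_i)R_i(s)\phi_i\phi_i',\qquad \tilde S_j(s)=\frac r{ng}\sum_{x_i\in I_j}\xi_iR_i(s)\phi_i\phi_i'.$$

For $x_i\in I_j$ define

$$\hat\omega_i(s)=\frac1{ng}\phi_i'\hat S_j(s)^{-1}\kappa_j,\qquad \tilde\omega_i(s)=\frac1{ng}\phi_i'\tilde S_j(s)^{-1}\kappa_j, \tag{3.1}$$

using Moore-Penrose inverses if necessary. Finally let

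$$W=\max_i\sup_{s\le t}|\tilde\omega_i(s)|+\frac1{rm},\qquad w_i(s)=(1-\xi_i)R_i(s)\,\hat\omega_i(s)\,I\{|\hat\omega_i(s)|\le W\}.$$

In each block we thus fit a polynomial by least squares to the subjects at risk, as in Aalen (1980) and Li and Doss (1995). The fit is then integrated against the kernel, in the manner of Gasser-Müller weights.

*Step 3: the stock.* For each pilot subject with $N_i(t)=1$, put into the stock $r$ copies of each of the numbers

$$\max\{\tilde\omega_i(T_i)+(rm)^{-1},0\}\quad\text{and}\quad\min\{\tilde\omega_i(T_i)-(rm)^{-1},0\},$$

omitting zeros. Add $\lceil m/r\rceil$ spare copies of $W$ and as many of $-W$.

The stock and $W$ are $\mathcal F_0$-measurable. Given $\mathcal F_0$, the main subjects are independent and keep their laws. So Section 2 applies to them conditionally on $\mathcal F_0$.

*Step 4: the confidence sets.* Let $q_u$ be the $u$-quantile of $Q$. Put $\mathcal B_1=(-\infty,q_{1-\alpha}]$, and let $\mathcal B_2=[q^-,q^+]$ be the leftmost shortest interval of $Q$-measure $1-\alpha$. Let $\mathcal S$ be the observable event that all $\hat S_j(t)$ are invertible, that $|\hat\omega_i(s)|\le W$ for all $i$ and $s\le t$, and that $\rho=\infty$. On $\mathcal S$ define

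$$\mathcal I_k=\mathcal B_k-D^*(t)\quad(k=1,2),\qquad \mathcal J(s)=[q_{\alpha/4}-d(s),\ q_{1-\alpha/4}-d(s)]\quad(s\le t).$$

Outside $\mathcal S$ all these sets are $\mathbb R$.

Thus $\mathcal I_1$ gives an upper bound for $\theta$, $\mathcal I_2$ is a two-sided interval, and $\mathcal J$ is a band for $\Lambda_x$. Lower bounds are treated symmetrically. The map $y\mapsto1-e^{-y}$ turns these into sets for $F_x$.

Our first result adds an allowance for the worst case bias, as in Armstrong and Kolesár (2018). With $\operatorname{TV}$ denoting total variation on $[0,t]$, it uses the observable quantity

$$\hat\Gamma=\|K\|_1+\sum_i\Big\{\sup_{s\le t}|w_i(s)|+\operatorname{TV}(w_i)\Big\}.$$

**THEOREM 3.1.** *Assume* (C2), *and suppose that $\mu(g)\le\mu_1$ and $\mu(2h)\le\mu_2$ for known numbers $\mu_1,\mu_2$. Move the endpoints of $\mathcal I_1$, $\mathcal I_2$ and $\mathcal J(s)$ outwards by $\hat\Gamma\mu_1+(\|K\|_1+1)\mu_2$. Then, for every $n$, every design and all censoring distributions:*

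(a) *each enlarged interval contains $\theta$ with probability at least $1-\alpha$;*

(b) *with probability at least $1-\alpha$, the enlarged band contains $\Lambda_x(s)$ for all $s\le t$.*

PROOF. Theorem 2.1 with $\tau=\min(\rho,t)$ gives $P\{A(t)\notin\mathcal I_k\}\le\alpha$. Corollary 2.1 gives $P\{A(s)\notin\mathcal J(s)\text{ for some }s\le t\}\le\alpha$. On $\mathcal S$, Lemma 3.1 below shows that $|A(s)-\Lambda_x(s)|$ never exceeds the allowance. ∎

**LEMMA 3.1.** *Assume* (C2) *and put $\theta_h(s)=\int K_h(z-x)\Lambda_z(s)\,dz$. Then, for $s\le t$,*

$$|\theta_h(s)-\Lambda_x(s)|\le(\|K\|_1+1)\mu(2h),$$

*and on $\mathcal S$,*

$$|A(s)-\theta_h(s)|\le\hat\Gamma\mu(g).$$

PROOF. The first bound holds because $\int K_h(z-x)P(z)\,dz=P(x)$ when $\deg P\le p$.

On $\mathcal S$, every $\hat S_j(s)\ge\hat S_j(t)$ is invertible and no weight is truncated. Hence $\sum_{x_i\in I_j}w_i(s)\phi_i=\kappa_j$, that is,

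$$\sum_{x_i\in I_j}w_i(s)P(x_i)=\int_{I_j}K_h(z-x)P(z)\,dz\qquad(\deg P\le p). \tag{3.2}$$

Choose $0=s_0<\dots<s_L=s$ such that all weights are constant on each $(s_{l-1},s_l]$. Write $\Lambda_z(s_l)=P_l(z)+e_l(z)$, where $P_l$ is a polynomial of degree at most $p$ on each block, $|e_l|\le\mu(g)$, and $P_0=e_0=0$. By (3.2) the polynomial parts telescope, so that

$$A(s)=\int K_h(z-x)P_L(z)\,dz+\sum_i\sum_{l=1}^Lw_i(s_l)\{e_l(x_i)-e_{l-1}(x_i)\}.$$

The integral differs from $\theta_h(s)$ by at most $\|K\|_1\mu(g)$. Summation by parts bounds the inner sum by $\{\sup|w_i|+\operatorname{TV}(w_i)\}\mu(g)$. ∎

## 4. Coverage error and length of the intervals

We now study the sets without any allowance, so no bound on $\mu$ has to be known. In this section $c$ and $C$ denote positive constants which depend only on $K$, $p$, $\pi_0$ and $\alpha$, and which may change from line to line.

**THEOREM 4.1.** *Assume* (C1)–(C3). *There are constants $c$, $C$ and $\gamma_0\in(0,1]$ such that the following holds with $\varepsilon_n=J\exp(-c\,ng/r^4)$ and*

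$$e_1=C\{m^{1/2}\mu(2h)+\varepsilon_n\},\qquad e_2=C\{m\mu(2h)^2+m^{1/2}\mu(g)+\varepsilon_n\}.$$

(a) *For $k=1,2$,*
$$|P(\theta\in\mathcal I_k)-(1-\alpha)|\le e_k .$$

(b) *For $0\le y\le\gamma_0$ if $k=1$, and for $|y|\le\gamma_0$ if $k=2$,*
$$P(\theta+ym^{-1/2}\in\mathcal I_k)\le1-\alpha-\gamma_0|y|^k+e_k .$$

PROOF. Both claims are trivial when $e_k\ge2$. By enlarging $C$, we may therefore assume that $ng/r^4$ exceeds a large constant and that $m^{1/2}\mu(2h)$ is below a small one. Then $m\ge ng/2$ is large, and Lemma 4.1 below applies. It provides an event $\mathcal G\subset\mathcal S$ with $P(\mathcal G^c)\le C\varepsilon_n$, which is contained in an event

$$\mathcal P=\{W\le C/m,\ \ c/m\le\sigma^2\le C/m\}\in\mathcal F_0 .$$

Let $V=A(\tau)+D^*(\tau)$ with $\tau=\min(\rho,t)$. By Theorem 2.1 its law given $\mathcal F_0$ is $Q$. Put $b=\theta_h(t)-\theta$. This number is nonrandom, and $|b|\le C\mu(2h)$. On $\mathcal G$ we have, for any $\delta$,

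$$\theta+\delta\in\mathcal I_k\iff V+\delta-b+\{\theta_h(t)-A(t)\}\in\mathcal B_k .$$

By Lemmas 3.1 and 4.1, the term in braces is at most $C\mu(g)$ in absolute value. Omitting it matters only if $V+\delta-b$ lies within $C\mu(g)$ of an endpoint of $\mathcal B_k$.

On $\mathcal P$ the ratio $W/\sigma\le Cm^{-1/2}$ is small, so Lemma A.2(b) applies. In particular the density of $Q$ is at most $Cm^{1/2}$. With $\Pi_k(y)=Q(\mathcal B_k-y)$, it follows that

$$\big|P(\theta+\delta\in\mathcal I_k)-E\{\Pi_k(\delta-b)\mid\mathcal P\}\big|\le C\{m^{1/2}\mu(g)+\varepsilon_n\}. \tag{4.1}$$

By the same lemma, $|\Pi_k(-b)-(1-\alpha)|\le C(m^{1/2}|b|)^k$ on $\mathcal P$. Since $\mu(g)\le\mu(2h)$, this proves (a).

For (b), take $\delta=ym^{-1/2}$. If $\gamma_0$ is small, both $\delta$ and $\delta-b$ are small multiples of $\sigma$. Lemma A.2(b) then gives, on $\mathcal P$,

$$\Pi_1(\delta-b)\le\Pi_1(\delta)+Cm^{1/2}|b|\le1-\alpha-cy+Cm^{1/2}|b|,$$

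$$\Pi_2(\delta-b)\le1-\alpha-cm(\delta-b)^2\le1-\alpha-\tfrac12cy^2+cmb^2 .$$

Insert these bounds in (4.1), and decrease $\gamma_0$ if necessary. ∎

We now prove the lemma used above. It says that the pilot sample predicts the marks well enough.

**LEMMA 4.1.** *Assume* (C1)–(C3). *Suppose that $ng/r^4$ is above, and $\mu(2h)$ is below, a suitable constant. Then there is an event $\mathcal G\subset\mathcal S$ with $P(\mathcal G^c)\le CJ\exp(-c\,ng/r^4)$ on which*

$$W\le\frac Cm,\qquad\hat\Gamma\le C,\qquad0\le\sigma^2-\hat\sigma^2\le\frac C{rm},\qquad\frac cm\le\hat\sigma^2\le\frac Cm .$$

PROOF. By (C1), each block contains at most $3ng$ design points and the window at most $6m$. Also $m\ge r$.

(i) *The weights.* The matrices $\hat S_j(s)$ and $\tilde S_j(s)$ have the same mean

$$S_j(s)=\frac r{r+1}\,\frac1{ng}\sum_{x_i\in I_j}P(T_i\ge s)\phi_i\phi_i'.$$

A polynomial of degree at most $p$ whose coefficient vector has length one exceeds $c$ in absolute value on some subinterval of $[0,1]$ of length $c$. Hence, by (C1) and (C3), the eigenvalues of $S_j(s)$ are at least $c$ for $s\le t$. Define the nonrandom function $\omega_i(s)$ as in (3.1), with $S_j$ in place of $\hat S_j$. Since $|\kappa_j|\le Cg/h$, we have $|\omega_i(s)|\le C/m$.

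Let $\mathcal G_1$ be the event that all entries of $\hat S_j(s)-S_j(s)$ and $\tilde S_j(s)-S_j(s)$ are at most $c_1/r$ in absolute value, for all $j$ and $s\le t$. Lemma A.1 with $B=r/(ng)$ gives

$$P(\mathcal G_1^c)\le CJ\exp(-c\,ng/r^4).$$

If the constant $c_1$ is small enough, then on $\mathcal G_1$ the matrices $\hat S_j(s)$ and $\tilde S_j(s)$ have inverses of norm at most $C$, and

$$|\hat\omega_i(s)-\omega_i(s)|\le\frac1{2rm},\qquad|\tilde\omega_i(s)-\omega_i(s)|\le\frac1{2rm}. \tag{4.2}$$

Consequently $|\hat\omega_i(s)|\le W\le C/m$ and $\hat\sigma^2\le C/m$.

The matrix $\hat S_j(s)^{-1}$ is nondecreasing in $s$. The norms of its increments therefore add up to at most $\operatorname{tr}\hat S_j(t)^{-1}\le C$. This gives $\operatorname{TV}(w_i)\le C/m$ and $\hat\Gamma\le C$.

(ii) *The stock covers the marks.* Put $Z_i=\omega_i(\min(T_i,t))$. Let $\mathcal G_2$ be the event that, for both signs,

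$$\sup_{y\in\mathbb R}\Big|\sum_i(1-\xi_i-r\xi_i)N_i(t)I(\pm Z_i\ge y)\Big|\le\frac mr . \tag{4.3}$$

The summands have mean zero, so Lemma A.1 with $B=r$ gives $P(\mathcal G_2^c)\le8\exp(-cm/r^4)$.

On $\mathcal G_1\cap\mathcal G_2$ we count the deaths up to time $t$. For $0<y\le W$,

$$\begin{aligned}\#\{\text{marks}\ge y\}&\le\#\{\text{main deaths with }Z_i\ge y-(2rm)^{-1}\}\\&\le r\,\#\{\text{pilot deaths with }Z_i\ge y-(2rm)^{-1}\}+m/r\\&\le r\,\#\{\text{pilot deaths with }\tilde\omega_i(T_i)+(rm)^{-1}\ge y\}+m/r\\&\le\#\{\text{items}\ge y\}.\end{aligned}$$

No mark exceeds $W$, and the negative side is symmetric. Hence $\rho=\infty$ and $\mathcal G_1\cap\mathcal G_2\subset\mathcal S$.

(iii) *The excess variance.* Work on $\mathcal G_1\cap\mathcal G_2$. Letting $y\to-\infty$ in (4.3) gives $r\sum_i\xi_iN_i(t)\le Cm$. Integrating the sums in (4.3) against $2y\,dy$ over $(0,C/m]$ gives

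$$r\sum_i\xi_iN_i(t)Z_i^2\le\sum_i(1-\xi_i)N_i(t)Z_i^2+\frac C{rm}\le\hat\sigma^2+\frac C{rm},$$

where the last step uses (4.2). Again by (4.2), the squares of the two numbers attached to a pilot death in Step 3 add up to at most $Z_i^2+C/(rm^2)$. The spare and reserve items contribute $(2\lceil m/r\rceil+2)W^2\le C/(rm)$. Thus $\sigma^2\le\hat\sigma^2+C/(rm)$. The inequality $\sigma^2\ge\hat\sigma^2$ follows from (2.2).

(iv) *The lower bound for $\hat\sigma^2$.* Condition on $\mathcal F_0$ and suppose that $W\le C/m$. For $0<u\le1/(2W)$, the martingale (2.3) satisfies

$$X_u(t)\ge\exp\{u(A(t)-\hat A(t))-u^2\hat\sigma^2\},$$

and $\hat\sigma^2\le6mW^2\le C/m$. Apply Markov's inequality with $u$ a small multiple of $m$. It shows that the event $\mathcal G_3=\{A(t)-\hat A(t)\le\pi_0/4\}$ fails with conditional probability at most $e^{-cm}$. Hence $P(\mathcal G_1\cap\mathcal G_3^c)\le e^{-cm}$.

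Put $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$. Since $\theta\ge F_x(t)\ge\pi_0$, Lemma 3.1 gives $A(t)\ge\pi_0-C\mu(2h)\ge\pi_0/2$ on $\mathcal G$. By the Cauchy-Schwarz inequality, $6m\hat\sigma^2\ge\hat A(t)^2\ge\pi_0^2/16$. ∎

The next theorem shows that the gain in accuracy costs nothing to first order. Let $z_u$ be the standard normal $u$-quantile.

**THEOREM 4.2.** *Assume* (C1)–(C3), *$\mu(2h)\to0$, $r\to\infty$ and $ng/(r^4\log 2J)\to\infty$.*

(a) *Up to terms which are $o_P(m^{-1/2})$ uniformly in $s\le t$, the finite endpoints of $\mathcal I_1$, $\mathcal I_2$ and $\mathcal J(s)$ are respectively*

$$\hat A(t)+z_{1-\alpha}\hat\sigma,\qquad\hat A(t)\pm z_{1-\alpha/2}\hat\sigma,\qquad\hat A(s)\pm z_{1-\alpha/4}\hat\sigma .$$

(b) *Suppose also that $h\to0$, $J\to\infty$ and $\max_i|n(x_i-x_{i-1})-1|\to0$, and that $F_z\to F_x$ and $G_z\to G_x$ uniformly on $[0,t]$ as $z\to x$. Then, with $\bar H(s)=(1-F_x(s))(1-G_x(s-))$,*

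$$nh\,\hat\sigma^2\xrightarrow{P}\|K\|_2^2\int_0^t\frac{d\Lambda_x(s)}{\bar H(s)} .$$

PROOF. (a) We have $P(\mathcal G)\to1$. On $\mathcal G$, $W/\sigma\to0$ and $\sigma-\hat\sigma=o(m^{-1/2})$. Lemma A.2(a) gives

$$q_u=\bar v+z_u\hat\sigma+o(m^{-1/2}),\qquad q^\pm=\bar v\pm z_{1-\alpha/2}\hat\sigma+o(m^{-1/2}).$$

By (2.2) and Lemma 4.1, $D^*(t)=\bar v-\hat A(t)+O_P((rm)^{-1/2})$. By Lemma A.3, $d(s)=\bar v-\hat A(s)+O(1/m)$ uniformly in $s$. Subtraction gives the claim.

(b) Let $\Omega$ be the Gram matrix of $1,\zeta,\dots,\zeta^p$ on $[0,1]$, let $\Omega_0$ be its first column, and put $u_i=(x_i-x)/h$. Uniformly in $j$, $x_i\in I_j$ and $s\le t$,

$$S_j(s)=\bar H(s)\Omega+o(1),\qquad(h/g)\kappa_j=K(u_i)\Omega_0+o(1).$$

Hence $m\omega_i(s)=K(u_i)/\bar H(s)+o(1)$. By (4.2),

$$m\hat\sigma^2=\frac1m\sum_i(1-\xi_i)K(u_i)^2\int_0^t\bar H^{-2}\,dN_i+o_P(1).$$

The summands are independent and bounded. The mean of the last integral is $\int_0^t\bar H^{-1}d\Lambda_{x_i}+o(1)$. Since $\bar H^{-1}$ is monotone and bounded, integration by parts shows that this tends to $\int_0^t\bar H^{-1}d\Lambda_x$, uniformly in $i$. Finally, $m^{-1}\sum_iK(u_i)^2\to\|K\|_2^2$. ∎

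After multiplication by $(1-F_x(t))^2$, the limit in (b) is the variance formula (3.6) of Van Keilegom and Veraverbeke (1997a). The constant $z_{1-\alpha/4}$ in (a) is the one which the reflection principle gives for each side of a Brownian band.

To compare with their consistency theorem, take $p=2$, $h=Cn^{-1/5}$, and $J$ and $r$ as in Theorem 4.2. If $\partial^2\Lambda_z(s)/\partial z^2$ is jointly continuous, then $\mu(2h)=o(h^2)$. Both errors in Theorem 4.1 then tend to zero, with no smoothness in $s$ and none of $G_z$.

If $\Lambda_z(s)$ is a polynomial of degree at most $p$ in $z$, as in the additive model of Aalen (1980), then $\mu=0$ and only the exponential term remains. We state the case without covariates separately.

**COROLLARY 4.1.** *Let the $Y_i$ have a common continuous distribution. Apply the procedure with $x_i=i/n$, $x=h=1/2$, $J=1$, $p=0$ and $K=1/2$ on $[-1,1]$. Under* (C3), *for $k=1,2$ and every $n$,*

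$$1-\alpha\le P(\theta\in\mathcal I_k)\le1-\alpha+C\exp(-cn/r^4).$$

*The first inequality does not need* (C3). *Under* (C3), *if $r\to\infty$ and $r^4=o(n)$, the endpoints differ by $o_P(n^{-1/2})$ from those of the Nelson-Aalen Wald interval based on all the data.*

PROOF. Here $\mu=0$, so the inequalities follow from Theorems 3.1 and 4.1. On $\mathcal S$, $\hat A$ is the Nelson-Aalen estimator of the main sample.

Let $\bar R_0$ and $\bar R$ be the numbers at risk in the main and the full sample. With probability tending to one, both are at least $cn$ on $[0,t]$, and the pilot sample has $O_P(n/r)$ members. Stopped when $\bar R_0$ vanishes, the difference of the two Nelson-Aalen estimators is a martingale with predictable variation

$$\int(\bar R_0^{-1}-\bar R^{-1})\,d\Lambda_x=O_P((rn)^{-1}).$$

By Lenglart's inequality this difference is $o_P(n^{-1/2})$. The two variance estimators also differ by $O_P((rn)^{-1})$. Now use Theorem 4.2(a). ∎

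We have not optimized the constants or the power of $r$. In small samples the sets may be noticeably wider than the normal ones, or equal to $\mathbb R$.

## 5. Optimality of the coverage error

Coverage of the true value cannot be the only criterion. The set which is $\mathbb R$ with probability $1-\alpha$ and empty otherwise has no coverage error. Following Neyman, we also require that false values be covered less often than the true one.

Fix $\gamma>0$. For a possibly randomized confidence set $\mathcal I$, let $\operatorname{err}_k(\mathcal I)$ be the smallest $e$ such that, throughout the model,

$$P(\theta\in\mathcal I)\ge1-\alpha-e,\qquad P\{\theta+y(nh)^{-1/2}\in\mathcal I\}\le1-\alpha-\gamma|y|^k+e. \tag{5.1}$$

Here $y$ ranges over $[0,\gamma]$ in the one-sided case $k=1$, and over $[-\gamma,\gamma]$ in the two-sided case $k=2$. The choice $y=0$ shows that $\operatorname{err}_k$ bounds the usual coverage error.

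For small $\gamma$, intervals based on an exactly normal unbiased estimator with known variance of order $(nh)^{-1}$ satisfy (5.1) with $e=0$. Likewise, suppose that a studentized estimator has standard error at most $C(nh)^{-1/2}$ and is within $e$ of the normal law in Kolmogorov distance. Then its upper Wald bound has $\operatorname{err}_1\le e$.

Our model is as follows. Let $\beta>1/2$, $L>0$ and $0<\pi_0<1/2$, and let $p$ be the largest integer strictly below $\beta$. We allow all continuous lifetime distributions and all censoring distributions which satisfy (C3) and

$$\left|\frac{\partial^p}{\partial z^p}\Lambda_z(s)-\frac{\partial^p}{\partial z^p}\Lambda_{z'}(s)\right|\le L|z-z'|^{\beta-p}\qquad(s\le t,\ \ z,z'\in[0,1]). \tag{5.2}$$

Uniform coverage error as a criterion appears in Hall and Jing (1995) and Calonico *et al.* (2022). The lower bound below uses Le Cam's comparison of nearby hypotheses, as did Low (1997) for the length of nonparametric intervals.

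**THEOREM 5.1.** *Assume* (C1), (C2) *and $h\asymp n^{-a}$ with $1/(2\beta+1)<a<1/2$. Let $0<\gamma\le\gamma_0$, with $\gamma_0$ as in Theorem* 4.1. *Then, in the above model, for $k=1,2$ and as $n\to\infty$,*

$$\inf_{\mathcal I}\operatorname{err}_k(\mathcal I)\asymp(nh^{2\beta+1})^{k/2},$$

*where the infimum is over all randomized confidence sets. This order is attained by $\mathcal I_k$ with $J=\lceil1/h\rceil$ and $r=\lceil\log n\rceil$, a choice which uses neither $L$ nor $\pi_0$. The lower bound holds for every $\gamma>0$, and already without censoring.*

PROOF. By Taylor's formula, $\mu(l)\le Ll^\beta$. With the stated $J$ we have $h^2\le g\le2h^2$. Thus

$$m^{1/2}\mu(2h)=O((nh^{2\beta+1})^{1/2}),\qquad m^{1/2}\mu(g)=O(nh^{2\beta+1}).$$

Since $ng\asymp n^{1-2a}$, the term $\varepsilon_n$ decreases faster than any power of $n$. The upper bound follows from Theorem 4.1.

For the lower bound, suppose that there is no censoring, and put $\theta_0=\log2$. Let $\chi$ be infinitely differentiable with support in $[-1,1]$ and $0\le\chi\le\chi(0)=1$. For a constant $\nu\in(0,1)$ to be chosen, let $P_0$ and $P_\pm$ correspond to

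$$\Lambda_z(s)=\frac{\theta_0s}t\qquad\text{and}\qquad\Lambda^\pm_z(s)=\frac{\theta_0s}t\Big\{1\pm\eta\chi\Big(\frac{z-x}{\nu h}\Big)\Big\},\qquad\eta=c_2(\nu h)^\beta .$$

If $c_2$ is small, depending only on $L$, $\beta$ and $\chi$, then (5.2) holds. Since $\pi_0<1/2$, so does (C3) for large $n$. The values of $\theta$ are $\theta_0$ and $\theta_0(1\pm\eta)$.

Put $\eta_i=\eta\chi((x_i-x)/(\nu h))$ and $\Delta=\sum_i\eta_i^2$. For large $n$, (C1) gives $\Delta\le5\nu m\eta^2$. This tends to zero because $a>1/(2\beta+1)$. Let $\mathcal L_\pm=dP_\pm/dP_0$. Direct integration of the exponential densities yields

$$E_0\mathcal L_\pm^2=\prod_i\Big(1+\frac{\eta_i^2}{1\pm2\eta_i}\Big),\qquad E_0\mathcal L_+\mathcal L_-=\prod_i(1-\eta_i^2).$$

Hence $E_0(\mathcal L_--1)^2=O(\Delta)$, and

$$E_0\Big(\frac{\mathcal L_++\mathcal L_-}2-1\Big)^2=\frac12\sum_i\Big(\frac{\eta_i^2}{1-4\eta_i^2}-\eta_i^2\Big)+O(\Delta^2)=O(\Delta^2).$$

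Put $\bar P_1=P_-$ and $\bar P_2=(P_++P_-)/2$. The total variation distance between $\bar P_k$ and $P_0$ is then at most $C_0\Delta^{k/2}$, with an absolute constant $C_0$. Independent randomization does not change this distance.

Let $e=\operatorname{err}_k(\mathcal I)$ and $y=\theta_0\eta m^{1/2}$, which is below $\gamma$ for large $n$. Under $P_\mp$ we have $\theta_0=\theta\pm ym^{-1/2}$. So (5.1) gives

$$P_0(\theta_0\in\mathcal I)\ge1-\alpha-e,\qquad\bar P_k(\theta_0\in\mathcal I)\le1-\alpha-\gamma y^k+e .$$

Subtracting, we obtain

$$2e\ge\gamma y^k-C_0\Delta^{k/2}\ge(m\eta^2)^{k/2}\{\gamma\theta_0^k-C_0(5\nu)^{k/2}\}.$$

Choose $\nu$ so small that the last factor is positive. Since $m\eta^2\asymp nh^{2\beta+1}$, the proof is complete. ∎

For $\beta>2$ the value $a=1/5$ is admissible, and it gives the two rates announced in the Introduction.

## Appendix

This Appendix contains three facts about sums of independent variables. The arguments are standard, and we give them in the form needed above.

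**LEMMA A.1.** (Exponential bound) *Let $(a_i,Z_i)$, $i=1,\dots,\ell$, be independent pairs of real random variables with $|a_i|\le B$. Put*

$$S=\sup_y\Big|\sum_i\{a_iI(Z_i\ge y)-Ea_iI(Z_i\ge y)\}\Big|.$$

*Then $P(S>\lambda)\le4\exp\{-\lambda^2/(8\ell B^2)\}$ for $\lambda>0$.*

PROOF. Let $\epsilon_i$ be independent random signs and let $u>0$. By symmetrization,

$$Ee^{uS}\le E\exp\Big\{2u\sup_y\Big|\sum_i\epsilon_ia_iI(Z_i\ge y)\Big|\Big\}.$$

Condition on the pairs and order them by decreasing $Z_i$. The supremum is then at most the largest absolute partial sum of the $\epsilon_ia_i$. By Lévy's inequality the right hand side is at most

$$2E\exp\Big(2u\Big|\sum_i\epsilon_ia_i\Big|\Big)\le4\exp(2u^2\ell B^2).$$

Apply Markov's inequality with $u=\lambda/(4\ell B^2)$. ∎

**LEMMA A.2.** (Shape of the reference law) *Let $f$ be the density of $Q$ after standardization, and $\varphi$ the standard normal density.*

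(a) *Along any sequence of stocks with $W/\sigma\to0$, we have $f\to\varphi$ and $f'\to\varphi'$ uniformly. Moreover $(q_u-\bar v)/\sigma\to z_u$ and $(q^\pm-\bar v)/\sigma\to\pm z_{1-\alpha/2}$.*

(b) *There are $c,C>0$, depending only on $\alpha$, such that the following holds when $W/\sigma\le c$. The density of $Q$ is at most $C/\sigma$, and $\Pi_k(y)=Q(\mathcal B_k-y)$ satisfies*

$$|\Pi_k(y)-(1-\alpha)|\le C|y/\sigma|^k\qquad\text{for all }y .$$

*Also $\Pi_k(y)\le1-\alpha-c|y/\sigma|^k$, for $0\le y\le c\sigma$ if $k=1$ and for $|y|\le c\sigma$ if $k=2$.*

PROOF. By rescaling we may take $\sigma=1$.

(a) By Liapunov's theorem, the centred characteristic function tends to $e^{-u^2/2}$. If $W\le1/2$, concavity gives $\log(1+u^2v_k^2)\ge4v_k^2\log(1+u^2/4)$. The modulus of the characteristic function is therefore

$$\prod_k(1+u^2v_k^2)^{-1/2}\le(1+u^2/4)^{-2}.$$

Fourier inversion and dominated convergence give the claims on $f$ and $f'$. The convergence of quantiles follows from weak convergence.

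Put $z=z_{1-\alpha/2}$. The intervals $\mathcal B_2-\bar v$ are no longer than the equal-tailed ones, so their length is at most $2z+o(1)$. Their normal measure is $1-\alpha+o(1)$. Hence they stay bounded, and their only possible limit is $[-z,z]$.

(b) By (a), $f$, $f'$ and the endpoints are as close to their normal counterparts as we wish once $W$ is small enough. The derivative $\Pi_1'(y)=-f(q_{1-\alpha}-\bar v-y)$ is thus bounded, and it is at most $-c$ near $y=0$. This settles $k=1$.

The function $\Pi_2$ is maximal at $0$, since a translate of $\mathcal B_2$ with larger measure could be shortened. Hence $\Pi_2'(0)=0$. Furthermore

$$\Pi_2''(y)=f'(q^+-\bar v-y)-f'(q^--\bar v-y)$$

is bounded, and near $y=0$ it is close to $-2z\varphi(z)<0$. Taylor's formula settles $k=2$. ∎

**LEMMA A.3.** (Mean and median) *There is an absolute constant $C$ such that $|d(s)-E^*D^*(s)|\le CW$.*

PROOF. Given the data, $D^*(s)$ is a sum of independent variables $X=vEB$, where $E$ is standard exponential and $B$ is Bernoulli with some mean $\pi$. We have $\operatorname{Var}X=v^2\pi(2-\pi)$, and

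$$E|X-EX|^3\le8E|X|^3=48|v|^3\pi\le48W\operatorname{Var}X.$$

Let $\varsigma^2=\operatorname{Var}^*D^*(s)$. A median is within $\varsigma$ of the mean, which suffices if $\varsigma\le192W$. Otherwise the Berry-Esseen theorem gives

$$\left|\Phi\Big(\frac{d(s)-E^*D^*(s)}{\varsigma}\Big)-\frac12\right|\le\frac{48W}\varsigma\le\frac14,$$

where $\Phi$ is the standard normal distribution function. The claim follows because $\Phi^{-1}$ is Lipschitz on $[1/4,3/4]$. ∎
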